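# The Critical Number of Options in Cooperative Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which numbers of options every cooperative network settles in the opinion dynamics of Bizyaeva, Franci and Leonard. We consider nonnegative weights on a strongly connected directed graph, with no inputs and no inter-option gains. The saturation is an odd sigmoid shaped like tanh, or a translate of one. Attention takes any value above the opinion-forming threshold, and initial opinions are uniformly random in a ball that shrinks to the neutral point. With probability tending to one, all agents come to rank the options in the same order. Convergence of their opinions is governed by a critical number of options, which is three for a translated sigmoid and five for an odd one. Up to this number, every network converges to an equilibrium with probability tending to one. Beyond it, every flow on a closed manifold is reproduced by some network of identical agents, up to a change of time scale and an arbitrarily small $C^1$ error. The flow runs on an attracting manifold that is reached with probability bounded away from zero. As the number of options grows, the worst-case probability of never settling tends to one.

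## I. Introduction

Groups of animals, people and robots often face more than two alternatives, and a model of their deliberation should say whether it ends. The opinion dynamics of Bizyaeva, Franci and Leonard [1] add two ingredients to linear averaging: exchanges of opinion are saturated, and each agent's opinions about the options sum to zero. Once attention exceeds a threshold, the neutral state is unstable and opinions form even without evidence. For cooperative agents, the equilibria that bifurcate at the threshold are agreement states [1]. This result is local, and it does not say where a trajectory goes after leaving the neutral state.

We therefore ask three questions. What do cooperative agents agree on far from the threshold? Must their opinions converge? If not, what else can cooperation alone produce?

For two options, opinions are scalar and the cooperative dynamics are monotone. Hirsch's theory [10] then applies, and it underlies the global results in [2]–[4]. Work on more options has relied mainly on bifurcation analysis and simulation [1], [5]–[7]. Oscillations are known in a related model with signed interactions and no zero-sum constraint [8]. In a discrete setting, coordination games on directed graphs can lack equilibria when players have different sets of options [9]. Our agents have no antagonistic links and no intrinsic preferences. To our knowledge, the convergence question for such agents on general directed graphs was open for every number of options above two.

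The paper makes four contributions. All concern strongly connected cooperative networks without inputs or inter-option gains, with the saturations of Assumption 1 and vanishingly small random initial opinions.

1) For any number of options and any attention above the threshold, the agents adopt, with probability tending to one, the ranking given by their centrality-weighted initial opinions.

2) This ranking makes the dynamics monotone in explicit coordinates for up to three options, or up to five if the saturation is odd. In these cases opinions converge with probability tending to one.

3) Both bounds are sharp. With more options, suitable networks of identical agents on unweighted graphs approximate any prescribed flow on a closed manifold, and reach it with probability bounded away from zero.

4) With sufficiently many options, some such networks fail to settle with probability arbitrarily close to one.

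The convergence proof adapts the limit-set arguments of Hirsch and of Smith and Thieme [10]–[12]. Their theorems do not apply directly, because our system is reducible wherever certain options tie, and the limit set dichotomy can fail for reducible systems [13]. Realizing arbitrary dynamics on an invariant manifold goes back to Smale [14]. We borrow the low-rank construction used for neural networks with weights of both signs [15], [16]. The new steps obtain negative weights from cooperation and obtain the necessary biases from the opinion-forming instability itself.

Section II fixes notation. Section III describes the model and the formation of a common ranking. Section IV states the main theorem and develops its mechanisms, and Section V concludes. The longer proofs are in the Appendix.

## II. Notation

There are $N_a$ agents and $N_o\ge2$ options, and we abbreviate $N=N_o$. Let $H=\mathbf 1^\perp\subset\mathbb R^N$, let $P_0$ be the orthogonal projection onto $H$, and let $V=H^{N_a}$. With $e_j$ the standard basis vectors, set
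$$\mathbf p_j=P_0e_j,\qquad \mathbf s_l=\mathbf p_1+\dots+\mathbf p_l,\qquad \mathcal C=\{y\in H:y_1\ge\dots\ge y_N\}.$$
The *split* $\mathbf s_l$ favors the first $l$ options. Scalar functions act on vectors entrywise. A flow is written $\phi_t$, and $\omega(Z)$ is the omega-limit set of $Z$. Positive constants $c,C$ may change from line to line.

## III. Cooperative Multi-Option Opinion Dynamics

### A. The Model

Agent $i$ has opinion state $Z_i=(z_{i1},\dots,z_{iN})\in H$, which evolves by
$$\dot Z_i=-d_iZ_i+u_i\Phi(Y_i),\qquad Y_i=\sum_k a_{ik}Z_k,\qquad \Phi(y)=P_0S(y).\tag{1}$$
Here $d_i>0$ is resistance and $u_i>0$ is attention. This is [1, Eq. (3)] with $a_{ii}=\alpha_i$, $a_{ik}=\gamma_{ik}$ and $\beta_i=\delta_{ik}=b_{ij}=0$. The derivative of $\Phi$ on $H$ is
$$M(y)=\sum_jS'(y_j)\,\mathbf p_j\mathbf p_j^T.$$

**Assumption 1.** $S(y)=[\sigma(y-\theta)+\sigma(\theta)]/\sigma'(\theta)$ for some $\theta\in\mathbb R$. The function $\sigma$ is odd, bounded and real analytic, with $\sigma'>0$, $\sigma''<0$ on $(0,\infty)$, and $\sigma'''(0)<0$.

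An example is $\sigma=\tanh$. If $\theta\neq0$ then $S''(0)\ne0$, as is assumed in [1]. If $\theta=0$ then $S$ is odd. The change $Z\mapsto-Z$ reverses the sign of $\theta$, so we take $\theta\ge0$ in all proofs. We write $S_\pm=S(\pm\infty)$.

**Assumption 2.** $A=[a_{ik}]$ is nonnegative and irreducible, and the Perron eigenvalue $\lambda$ of $J_0=\operatorname{diag}(u_i)A-\operatorname{diag}(d_i)$ is positive.

The last condition says that attention exceeds the opinion-forming threshold. Let $v,w$ be the positive right and left Perron vectors, with $w^Tv=1$. The *centrality-weighted opinion* is $\xi(Z)=\sum_iw_iZ_i$.

A network is *homogeneous* if $d_i=d$, $u_i=u$, $a_{ii}=0$ and $a_{ik}\in\{0,\gamma\}$. We write $\mathbb P_r$ for probability when $Z(0)$ is uniform in the ball of radius $r$ about $0\in V$.

### B. Formation of a Common Ranking

**Lemma III.1 (Invariant Cones).** *Let $A\ge0$, and let $\mathcal K\subset H$ be a closed convex cone with $\Phi(\mathcal K)\subset\mathcal K$. Then $\mathcal K^{N_a}$ and its interior are forward invariant. This applies to $\mathcal K=\mathcal C$.*

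*Proof.* Solutions satisfy $Z_i(t)=e^{-d_it}Z_i(0)+u_i\int_0^te^{-d_i(t-s)}\Phi(Y_i(s))\,ds$. The Picard iterates stay in $\mathcal K$, and the first term is interior if $Z_i(0)$ is. Since $S$ is increasing, $\Phi(\mathcal C)\subset\mathcal C$. ∎

The next lemma, proved in Appendix A, does not require irreducibility.

**Lemma III.2 (Departure from the Neutral Point).** *Let $\lambda>0$ be a simple eigenvalue of $J_0$, with right and left eigenvectors $v,w$ and $w^Tv=1$. Suppose all other eigenvalues have smaller real part. For each $\xi\in H$ there is a unique solution $Z^\xi$ with $e^{-\lambda t}Z^\xi(t)\to v\otimes\xi$ as $t\to-\infty$. It depends smoothly on $\xi$ and continuously on $A$. For every $X\in V$ and $t\in\mathbb R$,*
$$\phi_{t+\lambda^{-1}\log(1/r)}(rX)\to Z^{\xi(X)}(t)\quad\text{as }r\to0.\tag{2}$$

Multiplying $\xi$ by a positive number only shifts $Z^\xi$ in time.

**Corollary III.2.1 (Common Ranking).** *Under Assumptions 1 and 2, with $\mathbb P_r$-probability tending to one as $r\to0$, every agent eventually and permanently ranks the options in the strict order of the entries of $\xi(Z(0))$.*

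*Proof.* For almost every $X$, the entries of $\xi=\xi(X)$ are distinct. Since $v$ is positive, all agents in $Z^\xi(t)$ have this strict ranking for very negative $t$. Apply (2), Lemma III.1 and dominated convergence. ∎

## IV. Convergent and Nonconvergent Opinion Formation

The main theorem rests on three observations.

1) The projection $P_0$ makes options inhibit each other, since $\mathbf p_j^T\mathbf p_l=-1/N$ for $j\neq l$.
2) If the least saturated option always holds one of two adjacent ranks, the inhibition can be removed by a change of coordinates.
3) If three ranks can be least saturated, a chain of cooperative agents can reverse the sign of a signal.

### A. The Critical Number of Options

Let $f$ be a $C^1$ vector field on a closed manifold $\mathcal M$, that is, a compact smooth manifold without boundary. A system *realizes $f$ within $\varepsilon$ on $\mathcal N$* if:

- $\mathcal N$ is a compact, attracting, normally hyperbolic invariant $C^1$ manifold;
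- a smooth map from a neighborhood of $\mathcal N$ to $\mathcal M$ restricts to a diffeomorphism $\mathcal N\to\mathcal M$;
- this diffeomorphism carries the vector field to $c\tilde f$, with $c>0$ constant and $\|\tilde f-f\|_{C^1}<\varepsilon$.

**Theorem IV.1 (Critical Number of Options).** *Let $S$ satisfy Assumption 1. Set $N^*=3$ if $\theta\ne0$ and $N^*=5$ if $\theta=0$.*

**A. Convergence.** *Let $N_o\le N^*$. For every network satisfying Assumption 2, with $\mathbb P_r$-probability tending to one as $r\to0$, the solution converges to a nonzero equilibrium $Z^*$. Moreover $z^*_{ij}\ge z^*_{il}$ for all $i$ whenever $\xi_j(Z(0))>\xi_l(Z(0))$.*

**B. Arbitrary dynamics.** *Let $N_o>N^*$. For every $(\mathcal M,f)$ and $\varepsilon>0$, some homogeneous network satisfying Assumption 2 realizes $f$ within $\varepsilon$ on a manifold $\mathcal N$ with*
$$\liminf_{r\to0}\mathbb P_r\big(\operatorname{dist}(Z(t),\mathcal N)\to0\big)>0.$$

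**C. Nearly certain failure.** *For every $\varepsilon>0$ and all sufficiently large $N_o$, some homogeneous network satisfying Assumption 2 has*
$$\liminf_{r\to0}\mathbb P_r\big(Z(t)\text{ has no limit}\big)\ge1-\varepsilon.$$

*In B and C, the constants $d,\gamma>0$ can be prescribed. The graph and the attention $u$ are chosen in the construction.*

Rotation of a circle in part B gives sustained oscillation, so part A fails for every $N_o>N^*$. An Anosov flow, which is structurally stable, gives chaos.

Part A depends on opinions starting near the neutral point, as the following by-product of the proof shows.

**Corollary IV.1.1 (Other Attractors).** *Under Assumption 1, for every $N_o\ge3$, every $(\mathcal M,f)$ and every $\varepsilon>0$, some homogeneous network satisfying Assumption 2 realizes $f$ within $\varepsilon$.*

Thus for $3\le N_o\le N^*$, periodic and chaotic attractors can exist, but they are reached from the neutral point with vanishing probability.

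### B. Hidden Monotonicity for Few Options

For $N\le N^*$, define a cone $\mathcal K$ and a rank $k$ as follows.

| Case | $\mathcal K$ | $k$ |
|---|---|---|
| $N\le3$, $\theta\ge0$ | $\mathcal C$ | 1 |
| $N=4$, $\theta=0$ | $\mathcal C$ | 2 |
| $N=5$, $\theta=0$ | $\{y\in\mathcal C:y_2+y_3\ge0\}$ | 3 |

On $\mathcal K$, whenever the indices exist,
$$y_{k-1}+y_k\ge2\theta,\qquad y_{k+1}+y_{k+2}\le2\theta.\tag{3}$$
Write $\mathbf 1_{[a,b]}=e_a+\dots+e_b$. The following Helmert-type contrasts form an orthogonal basis of $H$:
$$h_0=\frac{\mathbf 1_{[1,k]}}{k}-\frac{\mathbf 1_{[k+1,N]}}{N-k},\qquad 
h_j=\begin{cases}\dfrac{\mathbf 1_{[j+1,k]}}{k-j}-e_j,&1\le j<k,\\[2mm] e_j-\dfrac{\mathbf 1_{[k+1,j-1]}}{j-k-1},&k+1<j\le N.\end{cases}$$
For these $j\ne0$, let $j^*=k$ if $j<k$ and $j^*=k+1$ otherwise. Set
$$m_{jl}(y)=h_j^TM(y)h_l,\qquad \Delta_j(y)=(y_j-y_{j^*})(y_j+y_{j^*}-2\theta).$$

**Lemma IV.2 (Hidden Monotonicity).**

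**A.** *$\Phi(\mathcal K)\subset\mathcal K$. If $N=5$ and $y\in\mathcal K$, then $\Phi_2(y)+\Phi_3(y)=0$ only if $y_2=y_3=y_4=0$.*

**B.** *On each bounded subset of $\mathcal K$, we have $m_{jl}\ge0$, $m_{jj}\ge c$, and $m_{0j}\ge c\Delta_j\ge0$ for $j\ne0$.*

*Proof.* A. Only $N=5$ needs an argument. With $S_j=S(y_j)$,
$$5(\Phi_2+\Phi_3)=3(S_2+S_3)-2(S_1+S_4+S_5),$$
and $S_2+S_3\ge0$.

If $y_4>0$, then $y_1\le|y_5|$ and $0<2S_4\le S_2+S_3$, so the expression is positive. If $y_4\le0$, then $y_1\le|y_4|+|y_5|$. Strict concavity of $S$ on $(0,\infty)$ gives $S_1+S_4+S_5\le0$, strictly if $y_4<0$. The expression is therefore nonnegative, and it vanishes only if $y_4=0=y_2+y_3$.

B. By (3), $|y_j-\theta|$ is nonincreasing in $j$ for $j\le k$ and nondecreasing for $j\ge k+1$. So the slopes $D_j=S'(y_j)>0$ satisfy
$$D_1\le\dots\le D_k,\qquad D_{k+1}\ge\dots\ge D_N.$$
We have $m_{jl}=\sum_aD_a(h_j)_a(h_l)_a$, which gives $m_{jj}\ge c$.

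If two distinct contrasts have overlapping supports, then one, say $h_l$, is constant on the support of the other, $h_j$. Then $m_{jl}$ is this constant times $h_j^TD$. Both factors are nonnegative if $j<k$, and both are nonpositive if $j>k+1$.

Finally, $|h_j^TD|\ge(D_{j^*}-D_j)/N\ge c\Delta_j$. The last step uses $\sigma'(a)-\sigma'(b)\ge c(b^2-a^2)$ for bounded $|a|\le|b|$, which follows from Assumption 1. ∎

In the coordinates $x_i^j=h_j^TZ_i$, the Jacobian of (1) thus has nonnegative off-diagonal entries on the convex invariant set $\mathcal K^{N_a}$. It is reducible where all agents tie options $j$ and $j^*$, and trajectories can approach such ties. Appendix B handles this degeneracy and proves the next theorem.

**Theorem IV.3 (Almost Everywhere Convergence).** *Let Assumption 1 hold with $\theta\ge0$, let $N_o\le N^*$, and let $A$ be nonnegative and irreducible. Then almost every solution starting in $\mathcal K^{N_a}$ converges to an equilibrium.*

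*Proof of Theorem IV.1.A.* Option permutations are symmetries of (1), and so is $Z\mapsto-Z$ if $\theta=0$. Some symmetry maps any $\xi$ with distinct entries into $\operatorname{int}\mathcal K$. For $N=5$, sort $\xi$; if $\xi_2+\xi_3\le0$, then $\xi_3+\xi_4<0$, so $-\xi$ in reverse order is interior.

As in Corollary III.2.1, with probability tending to one the solution enters the corresponding image of $\operatorname{int}\mathcal K^{N_a}$. The nonconvergent solutions that do so start in a countable union of preimages of null sets under the diffeomorphisms $\phi_n$. This union is null.

On $\mathcal C^{N_a}$, the function $\ell=\sum_iw_i(z_{i1}-z_{iN})$ is comparable to $\|Z\|$ and satisfies $\dot\ell=\lambda\ell+O(\ell^2)$. Hence the limit is not $0$. ∎

### C. Sign Reversal by Cooperative Agents

Call $I\subset\{1,\dots,N-1\}$ *admissible* if it consists of four consecutive integers, or if $\theta>0$ and $I=\{1,2,3\}$. Set
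$$\mathcal B=\Big\{\sum_{l\in I}c_l\mathbf s_l:c_l>0\Big\},\qquad j_0=1+\min I,\qquad \mathbf p=\mathbf p_{j_0}.$$
The cone $\mathcal B$ is open in its span $\{y\in H:y_l=y_{l+1}\text{ for }l\notin I\}$, and $\Phi$ preserves this span.

**Lemma IV.4 (Sign Reversal).** *If $I$ is admissible, there are $y^1,\dots,y^n\in\mathcal B$ with $\mathbf p^TM(y^n)\cdots M(y^1)\mathbf p<0$. There is also $\zeta\in\mathcal B$ whose only zero entry is $\zeta_{j_0}$.*

*Proof.* Suppose $j-1,j\in I$. Entry $j$ is negative in $\mathbf s_{j-1}$ and positive in $\mathbf s_j$, so some $\zeta\in\mathcal B$ has $\zeta_{j-1}>\zeta_j=0>\zeta_{j+1}$. Then $M(t\zeta)\to\mathbf p_j\mathbf p_j^T$ as $t\to\infty$.

If $I=\{1,2,3\}$, also take $y\in\mathbb R_+\mathbf s_1\subset\overline{\mathcal B}$ with $y_1=\theta$. Then
$$M(y)=S'(y_2)P_0+\big(S'(\theta)-S'(y_2)\big)\mathbf p_1\mathbf p_1^T,$$
and its suitably normalized powers tend to $\mathbf p_1\mathbf p_1^T$.

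In either case there are distinct $j,l\ne j_0$ for which $\mathbf p_j\mathbf p_j^T$ and $\mathbf p_l\mathbf p_l^T$ are limits of positive multiples of products of matrices $M(y)$, $y\in\mathcal B$. The claim follows from
$$\mathbf p^T(\mathbf p_j\mathbf p_j^T)(\mathbf p_l\mathbf p_l^T)\mathbf p=-N^{-3}.\qquad∎$$

### D. Several Splits from One Initial Opinion

To operate at points of $\mathcal B$, agents need neighbors committed to each split $\mathbf s_l$, $l\in I$. Yet by Lemma III.2, all agents leave the neutral point in the same direction $\xi$. Appendix D shows that a more slowly growing agent can be made to leave in the direction
$$T_\beta(\xi)=\int_0^\infty\Phi(s\xi)s^{-1-\beta}ds=P_0\psi_\beta(\xi),\qquad 0<\beta<1.$$
Here $\psi_\beta(\pm y)=\pm c_\pm y^\beta$ for $y\ge0$, and $c_\pm=\int_0^\infty|S(\pm s)|s^{-1-\beta}ds$. We have $c_+=c_-$ if $\theta=0$. If $\theta>0$ then $c_+>c_-$, because $S'(s)>S'(-s)$ for $s>0$. Also,
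$$(1-\beta)c_\pm\to1\quad(\beta\to1),\qquad \beta c_\pm\to|S_\pm|\quad(\beta\to0).\tag{4}$$

A vector has *type* $l$ if it has $l$ positive and $N-l$ negative entries. Call $\xi\in\operatorname{int}\mathcal C$ *rich* if it has no zero entry and, for some admissible $I$, each $l\in I$ is the type of some $T_{\beta_l}(\xi)$. Rich vectors form an open cone.

**Lemma IV.5 (Rich Initial Opinions).** *Rich vectors exist if $N>N^*$. The probability that a uniformly random direction in $H$ is rich after sorting tends to one as $N\to\infty$.*

*Proof.* The path $\beta\mapsto(1-\beta)T_\beta(\xi)$ lies in $\operatorname{int}\mathcal C$ and tends to $\xi$ as $\beta\to1$. If it has types above and below $l$, then entries $l$ and $l+1$ sum to zero somewhere along it, and the type there is $l$. So every type between those of $\xi$ and $T_\beta(\xi)$ occurs, endpoints included.

For $\theta>0$, take $\xi$ of type $N-1$ near $(1,0,\dots,0,-1)$. Since $c_+>c_-$, the vector $T_{1/2}(\xi)$ has type 1. This suffices for $N\ge4$.

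For $\theta=0$, take $\xi$ of type 1 near $(2,0,\dots,0,-1,-1)$. Since $\sqrt2<2$, the vector $T_{1/2}(\xi)$ has type $N-2$. This suffices for $N\ge6$.

For the last claim, let $\xi_j=g_j-\bar g$, where the $g_j$ are independent standard Gaussians with sample mean $\bar g$. Let $\psi=\psi_{3/4}$. Entry $j$ of $T_{3/4}(\xi)$ is positive exactly when $\xi_j>t_N$, where
$$\psi(t_N)=\frac1N\sum_j\psi(g_j-\bar g).$$
If $\theta>0$, this average tends in probability to $\mathbb E\psi(g_1)>0$. If $\theta=0$, it equals
$$\frac1N\sum_j\big[\psi(g_j)-g_j\,\mathbb E\psi'(g_1)\big]+o_P(N^{-1/2}).$$
This is stochastic equicontinuity of the empirical process [20, Lemma 19.24], applied to the bounded translates of the monotone function $\psi$, which form a Donsker class. The summands have mean zero and positive variance.

In both cases $|t_N|\ge N^{-3/4}$ with probability tending to one, by the central limit theorem when $\theta=0$. By a union bound, with probability tending to one every interval of length $N^{-3/4}$ in $[-1,1]$ contains at least three $g_j$. The types of $\xi$ and $T_{3/4}(\xi)$ then differ by at least three. ∎

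Appendices C–E use Lemmas IV.4 and IV.5 to prove parts B and C of Theorem IV.1 and Corollary IV.1.1.

## V. Final Remarks

In the setting studied here, cooperation produces a common ranking for any number of options. It guarantees that opinions settle only up to three options, or five with an odd saturation. Within this range a designer needs no condition on the graph beyond strong connectivity and no upper bound on attention. Beyond it, any guarantee must use further information about the network or its parameters.

The networks constructed in parts B and C are large and operate far above the threshold, so they describe the worst case and say nothing about typical graphs. We have not treated inputs, inter-option gains or attention feedback. The critical numbers come from saturating each option separately before projecting, and other nonlinearities, such as the softmax of [7], may behave differently.

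## Appendix

### A. Proof of Lemma III.2

Write (1) as $\dot Z=JZ+Q(Z)$, with $J=J_0\otimes\mathrm{Id}$ and $Q(Z)=O(\|Z\|^2)$. For $t\ge0$ we have $\|e^{Jt}\|\le Ce^{\lambda t}$, and $e^{-\lambda t}e^{Jt}X\to v\otimes\xi(X)$ as $t\to\infty$.

A function that is $O(e^{\lambda t})$ as $t\to-\infty$ is a solution exactly when, for some $\xi$,
$$Z(t)=e^{\lambda t}v\otimes\xi+\int_{-\infty}^te^{J(t-s)}Q(Z(s))\,ds.\tag{5}$$
The integral is $O(e^{2\lambda t})$. Fix a large ball in the norm $\sup_{t\le-T_0}e^{-\lambda t}\|Z(t)\|$. For large $T_0$ the right side of (5) is a contraction of this ball, locally uniformly in $\xi$ and $A$. This gives existence, uniqueness and the stated dependence.

Let $T=\lambda^{-1}\log(1/r)$. The left side of (2) satisfies (5) with first term $e^{J(t+T)}rX$ and lower limit $-T$. The same estimate bounds it by $Ce^{\lambda t}$ on $[-T,-T_0]$, uniformly in $r$. Every subsequential limit therefore solves (5) with $\xi=\xi(X)$. ∎

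### B. Proof of Theorem IV.3

Let $\mathcal X=\{Z\in\mathcal K^{N_a}:\|Z_i\|\le R\text{ for all }i\}$. For all large $R$, this set is compact, convex and forward invariant. Write $P\le Q$ if $x_i^j(P)\le x_i^j(Q)$ for all $i,j$. Write $P<Q$ if also $P\ne Q$, and $P\ll Q$ if all the inequalities are strict. By Lemma IV.2, the flow preserves $\le$ on $\mathcal X$.

*Size of the contrasts.* Set $\rho_0=1$, and $\rho_j(Z)=\|x^j(Z)\|$ for $j\ne0$. For $j\ne0$ and $y\in\mathcal C$,
$$|y_j-y_{j^*}|/N\le-h_j^Ty\le|y_j-y_{j^*}|.$$
Since $S$ is increasing and bi-Lipschitz on bounded sets, $g=-x^j\ge0$ satisfies $-Cg+cAg\le\dot g\le CAg$. By irreducibility, solutions in $\mathcal X$ obey
$$\|\dot x^j\|\le C\rho_j,\qquad -x_i^j(Z(t))\ge c\rho_j(Z(2))\quad(j\ne0,\ 1\le t\le2).\tag{6}$$
The first bound also holds for $j=0$.

**Lemma B.1.** *Along a solution in $\mathcal X$, at any time $t>0$ and for $j\neq0$, if $h_j^TY_i\ne0$ then $\Delta_j(Y_i)>0$.*

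*Proof.* A nonzero $y\in\mathcal C$ with $N\ge3$ has $y_1+y_2>0>y_{N-1}+y_N$. This settles every case except $N=5$ with $j\in\{1,2\}$. There the conclusion can fail only if $Y_{i2}+Y_{i3}=0$.

In that case, for each neighbor $l$ of $i$, the nonnegative function $z_{l2}+z_{l3}$ vanishes at time $t$. Its derivative vanishes too, so Lemma IV.2.A gives $Y_{l2}=Y_{l3}=Y_{l4}=0$. By irreducibility this propagates to all agents, including $i$. Then $\Delta_j(Y_i)=Y_{ij}^2>0$. ∎

**Lemma B.2.** *For each $\kappa>0$ there is $c_\kappa>0$ such that, if $P\le Q$ in $\mathcal X$ and $\|P-Q\|\ge\kappa$, then*
$$x_i^j(\phi_2Q)-x_i^j(\phi_2P)\ge c_\kappa\,\rho_j(\phi_2P)\qquad\text{for all }i,j.$$

*Proof.* The difference $\delta(t)=x(\phi_tQ)-x(\phi_tP)\ge0$ satisfies
$$\dot\delta_i^j=-d_i\delta_i^j+u_i\sum_l\frac{(A\delta^l)_i}{\|h_l\|^2}\int_0^1m_{jl}(y^s)\,ds,\tag{7}$$
where $y^s=(1-s)Y_i(\phi_tP)+sY_i(\phi_tQ)$. Since $m_{jj}\ge c$ and $A$ is irreducible, a block $\delta^j$ that is nonzero at some time is strictly positive afterwards.

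We claim that $\delta^0$ is strictly positive for $t>0$. Otherwise it vanishes on an interval $(0,t_0)$, on which some other block $\delta^j$ is strictly positive. There $x^j(\phi_tP)\le-\delta^j$ is strictly negative. Lemmas B.1 and IV.2.B give $m_{0j}(y^0)>0$, and (7) gives $\dot\delta^0_i>0$, a contradiction.

By compactness, $\delta_i^0\ge c_\kappa$ on $[1,2]$, which is the claim for $j=0$.

Let $j\ne0$ and $t\in[1,2]$. By (6), the first factor of $\Delta_j(y^s)$ has modulus at least $c(1-s)\rho_j(\phi_2P)$. For the second factor, note that entries $k-1,k$ of every contrast have nonnegative sum, and entries $k+1,k+2$ have nonpositive sum, strictly so for $h_0$. Together with (3) at $s=0$, this shows that the second factor has modulus at least $cs(A\delta^0)_i$.

Hence (7) gives $\dot\delta_i^j\ge-d_i\delta_i^j+c'_\kappa\rho_j(\phi_2P)$ on $[1,2]$. Integrating proves the lemma. ∎

Lemma B.2 has two consequences.

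**(a)** For each $\kappa>0$ there is $\eta_\kappa>0$ such that, for $P,Q$ as in the lemma, $\phi_{2+s}P\le\phi_2Q$ whenever $|s|\le\eta_\kappa$. This follows from the first bound in (6).

**(b)** Let $\mathcal L\subset\mathcal X$ be compact, with $P<Q$ for all $Q\in\mathcal L$. Then every $W\in\operatorname{int}\mathcal K^{N_a}$ close enough to $\phi_2P$ satisfies $W\ll\phi_2Q$ for all $Q\in\mathcal L$. For blocks with $\rho_j(\phi_2P)>0$ this follows from the lemma. For the others, $x^j(\phi_2Q)=0$ while $x^j(W)$ is strictly negative.

*Step 1: if $Z\in\operatorname{int}\mathcal X$, then $\omega(Z)$ contains no pair $P<Q$.* Otherwise (b) gives $\phi_{t_1}Z\ll\phi_2Q$ for some $t_1$, and hence $\phi_{t_1}Z\ll\phi_{t_2}Z$ for some $t_2>t_1$. A precompact orbit of a monotone semiflow converges if $\phi_TW\ge W$ for all $T$ in some open interval of positive times [11, Theorem 1.2.1]. So $\omega(Z)$ is a single point, a contradiction.

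Now fix $Z\ll Z'$ in $\operatorname{int}\mathcal X$, and let $\Omega$ be the omega-limit set of the pair $(\phi_tZ,\phi_tZ')$.

*Step 2: if $(P,Q)\in\Omega$ and $P\ne Q$, then $\omega(Z)\le Q$.* We have $P<Q$. By Step 1, $P\notin\omega(Z')$ and $2\kappa:=\operatorname{dist}(Q,\omega(Z))>0$. Let
$$\mathcal T=\{s\in\mathbb R:\phi_{t+s}Z\le\phi_tZ'\text{ for all large }t\},$$
which contains $0$. Let $s\in\mathcal T$, and take times $t_n$ along which the pair tends to $(P,Q)$. For large $n$, the points $\phi_{t_n+s}Z$ and $\phi_{t_n}Z'$ are ordered and at least $\kappa$ apart. By (a) and monotonicity, $[s-\eta_\kappa,s+\eta_\kappa]\subset\mathcal T$. Hence $\mathcal T=\mathbb R$.

It follows that $P\le\phi_sQ$ for all real $s$. So $P$ lies below every point of the closure $\mathcal L\subset\omega(Z')$ of the full orbit of $Q$, and $P\notin\mathcal L$. By (b), $\phi_tZ\le\phi_2\mathcal L=\mathcal L$ for some $t$. Since $\mathcal L$ is invariant, $\omega(Z)\le\mathcal L$.

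*Step 3: either $\omega(Z)\le\omega(Z')$, or $\phi_tZ'-\phi_tZ\to0$.* Suppose $\Omega$ contains both a pair $P<Q$ and a pair $(W,W)$. Step 2 gives $W\le Q$, and Step 1 for $Z'$ gives $W=Q$. This contradicts $Q\notin\omega(Z)$. So either all pairs in $\Omega$ are equal, or Step 2 applies to every $Q\in\omega(Z')$.

*Step 4: if $\phi_tZ'-\phi_tZ\to0$, then $\phi_tZ$ converges.* Let $x(t)=x(\phi_tZ)$ and $\delta(t)=x(\phi_tZ')-x(t)$. Choose $\eta>0$ with $\phi_sZ\in\mathcal X$ and $\phi_sZ\le Z'$ for $|s|\le\eta$. Monotonicity gives, entrywise,
$$|x(t+s)-x(t)|\le\delta(t)+\delta(t+s)\qquad(0\le s\le\eta).\tag{8}$$
So the connected set $\omega(Z)$ consists of equilibria. Suppose it is not a point.

Choose $E\in\omega(Z)$ for which $\mathcal A=\{j:\rho_j(E)>0\}$ has the most elements. Nearby points of $\omega(Z)$ then have $x^j=0$ for $j\notin\mathcal A$. Let $J_{\mathcal A}$ be the principal submatrix of the Jacobian at $E$ on the blocks in $\mathcal A$. By (6) and Lemmas B.1 and IV.2.B, it is irreducible.

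Normalized differences between $E$ and other points of $\omega(Z)$ accumulate at a null vector of $J_{\mathcal A}$. By Step 1, this vector is neither strictly positive nor strictly negative. So the Perron eigenvalue $\mu$ of $J_{\mathcal A}$ is positive. Let $\ell$ be a positive left Perron vector. While $\phi_tZ$ is in a small ball about $E$ and $t$ is large, (7) gives
$$\tfrac{d}{dt}\,\ell^T\delta^{\mathcal A}\ge\tfrac\mu2\,\ell^T\delta^{\mathcal A}.$$

Take $s_n\to\infty$ with $\phi_{s_n}Z\to E$, and let $t_n$ be the next exit time from the ball. Summing (8) over $[s_n,t_n]$ gives a geometric series, so
$$\|x^{\mathcal A}(t_n)-x^{\mathcal A}(s_n)\|\le C\,\ell^T\delta^{\mathcal A}(t_n)\to0.$$
A limit point of $\phi_{t_n}Z$ therefore agrees with $E$ in every block, yet lies on the boundary of the ball. This is a contradiction.

*Step 5: conclusion.* Consider a line in a direction $\gg0$. By Steps 3 and 4, the limit sets of its nonconvergent points in $\operatorname{int}\mathcal X$ are totally ordered. Each has a coordinate whose range is a nondegenerate interval, and for a given coordinate these intervals have disjoint interiors. So the line contains at most countably many such points. The nonconvergent set is Borel, so it is null by Fubini's theorem. Let $R\to\infty$. ∎

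### C. A Cooperative Circuit with Prescribed Dynamics

In Appendices C and D we take $d_i=u_i=1$. Call a realization *slow* if there are $0<\nu<\nu'$ with $\nu<1/8$ such that:

- the linearized flow tangent to $\mathcal N$ is bounded by $Ce^{\nu|t|}$ for $t\in\mathbb R$;
- the linearized flow normal to $\mathcal N$ is bounded by $Ce^{-\nu't}$ for $t\ge0$.

We use three facts.

**(F1) Persistence** [18]. A slow realization within $\varepsilon$ persists under $C^1$-small perturbations. The manifold moves $C^1$-continuously, and a given compact subset of its basin stays in the basin.

**(F2) Extension.** A slow realization survives two operations.

- One may adjoin driven variables $\dot q=Lq+G(\chi)$, where $\chi$ is the original state, $G$ is smooth, and $L$ has spectrum $\{-1\}$. The new manifold is the graph over $\mathcal N$ of the $C^1$ function $\int_0^\infty e^{Lt}G(\phi_{-t}\chi)\,dt$.
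- One may embed the system as an invariant affine subspace whose transverse linearization contracts at rate at least $1/3$.

In both cases the linearization is block triangular, which gives the required rates.

**(F3) Capture.** Consider a time-dependent field that converges, as $t\to\infty$, to a field with a slow realization on $\mathcal N$. Say it *captures* if every solution bounded on $\mathbb R$ approaches $\mathcal N$.

Suppose $F$ captures. Let $F^n$ be asymptotically autonomous fields converging to $F$ in $C^1$ on compact sets of states, uniformly for $t\ge-T_n$, where $T_n\to\infty$. If $\chi^n$ are uniformly bounded solutions of $F^n$ on $[-T_n,\infty)$, then for large $n$ they approach the perturbed manifolds.

To see this, take a small sublevel set $\mathcal U$ of a smooth Lyapunov function for $\mathcal N$. It is forward invariant under small forcing. Any subsequence of $\chi^n$ has a further subsequence converging locally uniformly to a bounded solution of $F$. Along it, $\chi^n$ lies in $\mathcal U$ at a fixed large time and stays there. Its limit set is invariant for the limiting autonomous field and, by (F1), lies in the basin of the perturbed manifold. It is therefore contained in that manifold.

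**Proposition C.1.** *Let $I$ be admissible, and let $\kappa(t)$ be continuous with $\kappa(-\infty)=0$ and $\kappa(\infty)=1$. For every $(\mathcal M,f,\varepsilon)$ there is a system*
$$\dot Z_i=-Z_i+\Phi\Big(\sum_ka_{ik}Z_k+B_i+\Lambda_i\kappa(t)\mathbf s_{j_0}\Big),\qquad a_{ik},\Lambda_i\ge0,\quad B_i\in\mathcal B,\tag{9}$$
*that captures, and whose limit at $\kappa=1$ has a slow realization of $f$ within $\varepsilon$.*

*Proof.* We may assume $f$ is smooth. Take $n$ and $\zeta$ from Lemma IV.4, and set $\tau(t)=\Lambda(1-\kappa(t))$, with $\Lambda$ chosen below.

*Step 1: a feedback loop.* Embed $\mathcal M$ in a cube $(S_-,S_+)^m$ so that $0\in\mathcal M\subset\mathbf 1^\perp$. Let $\pi$ be the nearest-point projection on a thin tubular neighborhood. Let $G_0$ be $S^{-1}\circ\pi$ times a cutoff that is supported in this neighborhood and equals one near $\mathcal M$. Then $G_0$ vanishes on $\mathbb R\mathbf 1$ and on a ball about the corner $S_-\mathbf 1$. Consider
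$$\begin{aligned}\dot x_0&=-x_0+S(q_n-\tau(t)\mathbf 1),&\quad\dot x_j&=-x_j+x_{j-1},\\ \dot q_0&=-q_0+G(x_n),&\dot q_j&=-q_j+q_{j-1},\end{aligned}\tag{10}$$
with $1\le j\le n$ and all variables in $\mathbb R^m$.

For $G=G_0$ and $\tau=0$, the points $x_j=p$, $q_j=G_0(p)$, $p\in\mathcal M$, form a manifold of equilibria. The characteristic polynomial there is
$$\det\big((1+z)^{2n+2}\,\mathrm{Id}-D\pi(p)\big).$$
Zero is a root of multiplicity $\dim\mathcal M$, and the other roots have negative real part. So this manifold is normally hyperbolic and attracting.

For large $\Lambda$ the system captures. A solution bounded on $\mathbb R$ has $\|q_j\|\le\sup\|G_0\|$. For very negative times, all $x_j$ therefore lie in the ball about the corner. At those times $q_j=0$, and hence $x_j\in\mathbb R\mathbf 1$. These last two conditions are invariant, and under them the solution tends to the equilibrium with $p=0$.

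Let $\Sigma(p)=\operatorname{diag}S'(G_0(p))$. Choose a smooth compactly supported $G_1$ with $\Sigma G_1=f$ on $\mathcal M$, and take $G=G_0+\delta G_1$. By [19, Theorem 9.1], the field on the perturbed manifold is, to first order in $\delta$, the projection of the perturbation onto the tangent space along the range of the Jacobian. This projection is
$$(x,q)\mapsto\frac1{2n+2}D\pi(p)\sum_{j=0}^n(x_j+\Sigma q_j),$$
since this map annihilates the range and is the identity on tangent vectors. In the coordinate $\pi(x_0)$, the field is thus $\delta f/(2n+2)+O(\delta^2)$ in $C^1$. For small $\delta>0$ this is a slow realization within $\varepsilon$, and it captures by (F3).

*Step 2: a network with signed weights.* Since $S$ is smooth, bounded and nonconstant, maps $x\mapsto E_1S(E_2x+b)$ are $C^1$-dense on compact sets [17, Theorem 3]. Solutions of (10) bounded on $\mathbb R$ have all $x_j$ in the closed cube. By (F1) and (F3), we may replace $G$ by such a map, with $E_1$ surjective.

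Write $q_j=E_1\hat q_j$, where $\dot{\hat q}_0=-\hat q_0+S(E_2x_n+b)$ and $\dot{\hat q}_j=-\hat q_j+\hat q_{j-1}$. The components in $\ker E_1$ are driven variables as in (F2). With $\chi_j=(x_j,\hat q_j)$, we obtain a capturing slow realization
$$\dot\chi_0=-\chi_0+S(W\chi_n+\vartheta-\tau(t)\iota),\qquad\dot\chi_j=-\chi_j+\chi_{j-1}.\tag{11}$$
Here $W$ is a real matrix, $\vartheta$ is a real vector, and $\iota$ has entries in $\{0,1\}$. After a small perturbation, all $W_{ab}$ are nonzero.

*Step 3: nonnegative weights.* For each pair $(a,b)$, choose $y^1,\dots,y^n\in\mathcal B$ so that $\mathbf p^TM(y^n)\cdots M(y^1)\mathbf p$ has the sign of $W_{ab}$. Lemma IV.4 gives the negative sign, and equal points give the positive sign. Choose $\varrho>0$ so small that all $y^j-\varrho\Phi(y^{j-1})$ lie in $\mathcal B$. Then choose $c_{ab}>0$ with
$$c_{ab}\,\varrho^{n-1}\,\mathbf p^TM(y^n)\cdots M(y^1)\mathbf p=W_{ab}.$$

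Set $\bar Z=S_+\mathbf s_{j_0-1}-S_-\mathbf s_{j_0}$ and $\hat{\mathbf s}=\mathbf s_{j_0}/\mathbf p^T\mathbf s_{j_0}$. Use one agent $Z_a$ for each index $a$, and a chain $U^{ab}_1,\dots,U^{ab}_n$ for each pair. Give them the following arguments of $\Phi$, where the $y^j$ belong to the pair $(a,b)$:
$$\begin{aligned}U_1^{ab}:&\quad y^1+\eta(Z_b-\bar Z),\\ U_j^{ab}:&\quad y^j+\varrho\big(U^{ab}_{j-1}-\Phi(y^{j-1})\big),\qquad 2\le j\le n,\\ Z_a:&\quad\eta^{-2}\zeta+(\vartheta_a-\iota_a\tau(t))\hat{\mathbf s}+\eta^{-1}\sum_bc_{ab}\big(U_n^{ab}-\Phi(y^n)\big).\end{aligned}$$
For small $\eta>0$ all constant terms lie in $\mathcal B$, so this system has the form (9).

Put $\tilde Z_a=Z_a-\bar Z$ and $\tilde U_j=(U_j-\Phi(y^j))/\eta$. As $\eta\to0$, the field converges in $C^1$ on compact sets to
$$\begin{aligned}\dot{\tilde Z}_a&=-\tilde Z_a+\mathbf p\,S\Big(\vartheta_a-\iota_a\tau+\sum_bc_{ab}\mathbf p^T\tilde U_n^{ab}\Big),\\ \dot{\tilde U}_1^{ab}&=-\tilde U_1^{ab}+M(y^1)\tilde Z_b,\qquad\dot{\tilde U}_j^{ab}=-\tilde U_j^{ab}+\varrho M(y^j)\tilde U_{j-1}^{ab}.\end{aligned}$$
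The subspace
$$\tilde Z_b=\chi_{0,b}\,\mathbf p,\qquad\tilde U_j^{ab}=\chi_{j,b}\,\varrho^{j-1}M(y^j)\cdots M(y^1)\mathbf p$$
is invariant and carries (11). The quotient dynamics are linear with spectrum $\{-1\}$, so all solutions bounded on $\mathbb R$ lie in this subspace. The limit system therefore captures, and it has a slow realization by (F2).

For $\eta>0$, a solution bounded on $\mathbb R$ has $\|Z_b\|\le\sup\|\Phi\|$. Variation of constants along each chain then bounds $\tilde U_j^{ab}$ uniformly in $\eta$. Facts (F1) and (F3) complete the proof for small $\eta$. ∎

### D. Reaching the Circuit from the Neutral Point

Consider an isolated agent $\dot Z=-Z+\Phi((1+\mu)Z)$ with $\mu>0$. Let $\Psi_{\mu,\zeta}$ be its solution with $e^{-\mu t}\Psi_{\mu,\zeta}(t)\to\zeta$ as $t\to-\infty$. Call an equilibrium *firm* if all its eigenvalues are at most $-1/2$.

**Lemma D.1.** *There is $\mu_0>0$ such that, for $\mu\ge\mu_0$, the solution $\Psi_{\mu,\zeta}$ tends to a firm equilibrium for almost every $\zeta$. It also does so for $\zeta=\mathbf s_l$, $1\le l<N$, and then it stays on the ray of $\mathbf s_l$.*

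*Proof.* Let $g=1+\mu\to\infty$, and consider equilibria with $\min_j|gz_j|\to\infty$. Each $S(gz_j)$ approaches $S_+$ or $S_-$, and both occur. So the entries of $Z=\Phi(gZ)$ stay away from zero. Since $S'$ is integrable with monotone tails, $yS'(y)\to0$ at infinity. Hence $gS'(gz_j)\to0$, and these equilibria are firm.

An equilibrium with no positive eigenvalue has $gS'(gz_j)\le2$ for all $j$, as one sees by testing the symmetric Jacobian on $\mathbf p_j$. It is thus of the kind just considered. So for large $g$, every equilibrium is firm or has a positive eigenvalue.

The agent follows the negative gradient on $H$ of
$$\tfrac12\|Z\|^2-g^{-1}\sum_j\int_0^{gz_j}S(s)\,ds.$$
Bounded orbits of analytic gradient flows converge [21]. Those converging to equilibria with a positive eigenvalue eventually lie in one of countably many center-stable manifolds of positive codimension [22], and so form a null set. The map $\zeta\mapsto\Psi_{\mu,\zeta}(0)$ is a diffeomorphism near $0$, and scaling $\zeta$ only shifts time. This proves the first claim.

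The ray of $\mathbf s_l$ is invariant, and $\Psi_{\mu,\mathbf s_l}$ increases along it to an equilibrium $Z$. The difference quotient of $S$ between the two distinct entries of $gZ$ equals $1/g$. Hence $\min_j|gz_j|\to\infty$, and $Z$ is firm for large $g$. ∎

**Lemma D.2.** *Let $0<\mu<\lambda$ and $\beta=\mu/\lambda$. Write $\hat U(\mu)=\int_{\mathbb R}e^{-\mu t}U(t)\,dt$. All solutions below are taken to be $O(e^{\lambda t})$ as $t\to-\infty$.*

**A. Sensor.** *If $\dot U=-U+\Phi(L\Psi_{\lambda,\xi})$, then $\lambda(1+\mu)L^{-\beta}\hat U(\mu)\to T_\beta(\xi)$ as $L\to\infty$.*

**B. Relay.** *Let $U$ be any bounded continuous function that is $O(e^{\lambda t})$, and let $\dot R=-R+\Phi((1+\mu)R+\eta U)$. As $\eta\downarrow0$, the function $R(t+\mu^{-1}\log(1/\eta))$ is bounded by $Ce^{\mu t}$ uniformly in $\eta$, and converges locally uniformly to $\Psi_{\mu,\hat U(\mu)}(t)$. If this limit tends to a firm equilibrium, the convergence is uniform on $\mathbb R$.*

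*Proof.* A. We have $(1+\mu)\hat U(\mu)=\int e^{-\mu t}\Phi(L\Psi_{\lambda,\xi}(t))\,dt$. Substitute $s=Le^{\lambda t}$. For fixed $s$ the argument of $\Phi$ tends to $s\xi$, and the normalized integrand is dominated by $C\min(s,1)s^{-1-\beta}$.

B. We have $\dot R=\mu R+\eta U+O(\|R\|^2+\eta^2\|U\|^2)$. So $W=e^{-\mu t}R/\eta$ satisfies
$$W(t)=\int_{-\infty}^te^{-\mu s}U(s)\,ds+O(\eta)+O\Big(\eta e^{\mu t}\sup_{s\le t}\|W(s)\|^2\Big).$$
Since $W(-\infty)=0$, continuation bounds $W$ uniformly while $\eta e^{\mu t}$ is below a small constant. Together with $\|R\|\le\sup\|\Phi\|$, this gives the stated bound.

Every subsequential limit of the shifted function solves the isolated equation and equals $e^{\mu t}\hat U(\mu)+O(e^{2\mu t})$. This identifies it. Near a firm equilibrium, the $O(\eta)$ forcing remains a small perturbation for all later times. ∎

**Proposition D.3.** *Fix $(\mathcal M,f,\varepsilon)$. Every rich vector has a neighborhood $O$ and a number $\lambda_0$ such that, for each $\lambda\ge\lambda_0$ and almost every $\xi\in O$, there is a network (1) with $A\ge0$ and the following properties.*

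1) *One agent, the leader, has self-weight $1+\lambda$ and no other neighbors. The weight matrix of the remaining agents has spectral radius below $1+\lambda$.*
2) *The network has a slow realization of $f$ within $\varepsilon$ on a manifold $\mathcal N$.*
3) *With $v$ equal to one at the leader, $Z^\xi$ approaches $\mathcal N$.*

*Proof.* Take $I$ and $\beta_l$ from the definition of richness. Let $Z_l^*=\Psi_{\mu_0,\mathbf s_l}(\infty)$, a positive multiple of $\mathbf s_l$. Define $\kappa$ by $\Psi_{\mu_0,\mathbf s_{j_0}}(t)=\kappa(t)Z_{j_0}^*$, and build the circuit (9).

We supply its terms $B_i$ by nonnegative weights from *source* agents, one for each $l\in I$, intended to rest at $Z_l^*$. We supply its time-dependent terms from a *starter* agent, intended to follow $\Psi_{\mu_0,\mathbf s_{j_0}}$.

By (F3), there are $\delta,T>0$ with the following property. Suppose the sources and the starter converge, and stay within $\delta$ of their intended values on $[-T,\infty)$. Then every circuit solution with all agents bounded by $\sup\|\Phi\|$ on that interval approaches a manifold carrying a slow realization of $f$ within $\varepsilon$.

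*Choice of $\lambda$ and $\xi$.* Since $Z_l^*$ is firm, there is an open cone $O_l\ni\mathbf s_l$ such that, for $\zeta\in O_l$, a time shift of $\Psi_{\mu_0,\zeta}$ stays within $\delta/2$ of $\Psi_{\mu_0,\mathbf s_l}$.

By (4), $\beta T_\beta(\zeta)\to(S_+-S_-)\mathbf s_l$ as $\beta\to0$, locally uniformly over $\zeta\in\mathcal C$ of type $l$. So we can choose $O$ and $\lambda_0$ such that, for $\xi\in O$, $\lambda\ge\lambda_0$ and $\mu_l=\beta_l\lambda$,
$$\mu_l>\mu_0,\qquad T_{\mu_0/\mu_l}\big(T_{\beta_l}(\xi)\big)\in O_l\qquad(l\in I).$$
We also take $1+\lambda_0$ above the spectral radius of the circuit.

The derivative of $T_\beta$ is positive definite at vectors without zero entries. By Lemma D.1, for almost every $\xi\in O$, the solutions $\Psi_{\lambda,\xi}$ and $\Psi_{\mu_l,T_{\beta_l}(\xi)}$ all tend to firm equilibria. Fix such a $\xi$.

*The chains.* For each $l\in I$, attach the chain
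$$\text{leader}\xrightarrow{\;L\;}\text{sensor}\xrightarrow{\;\eta\;}\text{relay}\xrightarrow{\;L'\;}\text{sensor}\xrightarrow{\;\eta'\;}\text{source}.$$
The relay has self-weight $1+\mu_l$, the source has self-weight $1+\mu_0$, and the sensors have none. Follow the solution $Z^\xi$, whose upstream components do not depend on downstream weights. Choose the weights in this order, using Lemma D.2.

1) Take $L$ so large that the first sensor's transform $\zeta=\hat U(\mu_l)$ points nearly along $T_{\beta_l}(\xi)$. Then $\Psi_{\mu_l,\zeta}$ tends to a firm equilibrium and $T_{\mu_0/\mu_l}(\zeta)\in O_l$.
2) Take $L'$ so large that a sensor driven by $\Psi_{\mu_l,\zeta}$ has its transform at $\mu_0$ in $O_l$.
3) Take $\eta$ so small that the same holds for the sensor driven by the actual relay. This uses dominated convergence with the bound $C\min(1,e^{\mu_lt})$. A time shift only multiplies the transform by a positive number.
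4) Take $\eta'$ so small that a time shift of the source stays within $3\delta/4$ of $\Psi_{\mu_0,\mathbf s_l}$.

Build the starter as one more chain with $l=j_0$, and choose its $\eta'$ last. Its time shift tends to infinity as $\eta'\to0$. In the starter's time frame, we can therefore keep all sources within $\delta$ of $Z_l^*$ on $[-T,\infty)$.

For small $\eta,\eta'$, the agents of each chain converge one after another. At the limit, the Jacobian of the leader and the chains is block triangular, with eigenvalues of real part below $-1/3$. Property 2 follows from (F2), and property 3 from the choice of $\delta,T$. Property 1 holds because $A$ is block triangular. ∎

### E. Proofs of Theorem IV.1.B, Theorem IV.1.C and Corollary IV.1.1

*Passing to a homogeneous network.* We use clusters, in the spirit of [1, Theorem III.3]. Suppose $d_i=u_i=1$ and $a_{ik}=n_{ik}/K$, with positive integers $n_{ik}$ and $K\ge2\sup S'$.

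Replace agent $k$ by an ordered cluster of $\max(n_{kk}+1,\max_{i\ne k}n_{ik})$ agents. Each member of cluster $i$ listens, with weight $1/K$, to the first $n_{ik}$ members of cluster $k$ other than itself. This graph is strongly connected. Every agent listens to the first member of each cluster, itself excepted, and every agent is heard by some first member.

The subspace where the members of each cluster agree is invariant and carries the original network. The arguments of $\Phi$ for two members of a cluster differ by at most $1/K$ times the cluster's diameter. So diameters decay at rate at least $1/2$, both for the flow and for its linearization along this subspace. By (F2), slow realizations are preserved. The right Perron vector and the solutions $Z^\xi$ lift to the subspace.

Finally, rescaling $Z$ by $u/d$ and time by $d$ turns a homogeneous network into one with $d_i=u_i=1$ and weights $\gamma u/d$. For prescribed $d,\gamma$, take $u=d/(\gamma K)$.

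*Part B.* Take a rich vector from Lemma IV.5 and a network from Proposition D.3. Perturb its weights to positive rational numbers. By (F1) and Lemma III.2, the realization persists and $Z^\xi$ stays in its basin. Pass to the homogeneous network, which satisfies Assumption 2.

The set of $X$ for which $Z^{\xi(X)}(0)$ lies in the basin is a nonempty open cone. By (2), for each such $X$ the point $rX$ lies in the basin for all small $r$. Fatou's lemma gives the claim.

*Part C.* Let $f$ be rotation of a circle, realized accurately enough that $\mathcal N$ is a periodic orbit. By symmetry it suffices to consider sorted unit vectors $\xi$.

For large $N$, Lemma IV.5 gives a compact set of rich unit vectors with probability above $1-\varepsilon$. Cover it by finitely many neighborhoods from Proposition D.3, and fix $\lambda$ above all their values $\lambda_0$. Almost every $\xi$ in the set then has a network as in that proposition, and each such network works for an open set of directions. So finitely many networks suffice for a compact set $\Xi$ of directions with probability above $1-\varepsilon$.

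Join these networks by identifying their leaders. Each periodic orbit has a compact neighborhood, in the state space of its own subnetwork, that is forward invariant and free of rest points under all sufficiently small forcing. By compactness, there is a time at which, for every $\xi\in\Xi$, some subnetwork of $Z^\xi$ is in the interior of its neighborhood.

Perturb the weights to positive rational numbers and pass to the homogeneous network. States are bounded, and cluster diameters start at $O(r)$ and decay. So these changes act on cluster representatives as small forcing. By Lemma III.2, if the sorted direction of $\xi(X)$ lies in $\Xi$, then for small $r$ the solution from $rX$ is trapped in one of these neighborhoods and has no limit.

For $X$ uniform in the unit ball, $\xi(X)$ is spherically symmetric in $H$. Fatou's lemma gives the bound $1-\varepsilon$.

*Corollary IV.1.1.* For $N\ge3$ and each $j$, some vector in $H$ has its only zero entry at $j$. The proofs of Lemma IV.4 and Proposition C.1 therefore apply with $\mathcal B=H$ and $j_0=2$.

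Set $\kappa=1$. Every constant term is a nonnegative combination of $\mathbf p_1,\dots,\mathbf p_N$. Supply these terms from $N$ agents that listen only to themselves and rest at the permuted copies of the firm equilibrium on the ray of $\mathbf s_1=\mathbf p_1$. Apply (F2), perturb the weights to positive rational numbers, and pass to the homogeneous network. ∎
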